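# Universal Learning Dynamics of the Influencer's Game in Nearly Flat Resource Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms, candidates and species that compete for a resource tend to adjust their positions in whichever direction pays. In the influencer's game, this process is known to produce a shared position, specialist clusters or limit cycles. We prove that it can produce any smooth dynamics. Every smooth flow on a closed manifold occurs, up to an arbitrarily small perturbation and a constant change of time, on an attracting invariant manifold of gradient ascent by identical Gaussian players on the unit interval. This holds for every sufficiently large number of players, with a resource density arbitrarily close to uniform and every sufficiently small competitive reach. Nine players suffice for a Lorenz attractor. At any fixed reach, a Baire-generic resource density on the line displays all of these flows as the number of players varies, even when the symmetric equilibrium is stable. The proof reduces the game to a nearest-neighbor chain of specialists, linked by pairs of co-located players, and shows that such chains are universal.

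## 1 Introduction

Shops on a street, parties on an ideological axis and species along a resource gradient must all choose where to stand, given where their rivals stand. Most of the theory of this problem concerns equilibria. Hotelling [1] found that two sellers meet in the middle. Eaton and Lipsey [2] described the equilibria of many sellers in a uniform market and showed how easily nonuniform demand destroys them; see [3, 4] for recent developments. De Palma et al. [5] showed that enough noise in consumer choice restores a common position, and Hron et al. [6] studied a softmax version for content creators. Much less is known about what happens when competitors simply keep moving uphill. Lovett and Fu [7] took up this question in the influencer's game. They computed the reach at which the common position loses stability, and beyond it they observed clusters, limit cycles and nested local games. They left the analytical description of these attractors' basins open. The same dynamics has since been used to divide training data among experts [8].

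Here we show that the possible attractors are unrestricted, already in the simplest version of the game. The trait space is an interval, the players are identical, the kernel is Gaussian, and the resource density is almost constant. With enough players and a narrow reach, any prescribed smooth flow appears, to any accuracy, on an attracting invariant manifold (Theorem 1). The phenomenon survives perturbation of the landscape (Corollary 2). Chaos requires no more than nine players (Theorem 3). On the whole line, a single generic landscape contains every flow (Theorem 4).

The closest earlier results concern models with much more freedom. Smale [9] embedded arbitrary dynamics in competing species by choosing each growth rate as a function of the whole state. Poláčik [10] and Vakulenko [11] developed the realization of vector fields on invariant manifolds of dissipative systems, and we follow their general strategy. Andrade, Frongillo and Piliouras [12] proved that replicator learning approximates arbitrary dynamics when the payoff matrix can be chosen. Chaos is also known in particular games and markets [13, 14]. In our setting, the only freedom in the payoffs is one function of one variable, shared by all players. Moreover, at narrow reach a player feels only its two neighbors. Such chains can be very rigid: if they are cooperative or competitive, all bounded orbits converge [15]. The main step is to pass a high-dimensional state through these one-dimensional links (Theorem 7).

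## 2 Results

**Influencer's Game Model.** There are $N$ players with positions $x_i\in\mathbb R$, and a resource with density $B(b)$. For a competitive reach $\sigma>0$, the influence, share and payoff of player $i$ are

$$
f(x_i,b)=e^{-(x_i-b)^2/2\sigma^2},\qquad G_i=\frac{f(x_i,b)}{\sum_j f(x_j,b)},\qquad u_i=\int G_i\,B(b)\,db .
$$

We study the adaptive dynamics of [7],

$$
\dot x_i=v_i(\mathbf x):=\partial_{x_i}u_i=\frac1{\sigma^2}\int G_i(1-G_i)(b-x_i)B(b)\,db. \tag{1}
$$

The density may be replaced by a measure. Multiplying $B$ by a constant only rescales time. Time is continuous throughout, so none of the behavior below comes from a large learning rate.

**Dynamics in Nearly Flat Landscapes.** Let $X$ be a smooth vector field on a closed manifold $M$, meaning a compact manifold without boundary. We say that (1) *carries* $X$ if it has an attracting invariant copy of $M$ on which the motion is as close to $X$ as prescribed, up to a constant change of time. The precise definition is in Methods.

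Theorem 1 states that every $X$ is carried by a landscape $B=1+\delta g$ on $[0,1]$. The function $g$ is smooth, the amplitude $\delta$ can be arbitrarily small, and the same landscape works for all sufficiently small $\sigma$.

Structurally stable flows are therefore reproduced exactly, up to orbit equivalence. The game can have any finite number of coexisting stable cycles. It can have a hyperbolic strange attractor, or an attractor equivalent to the geodesic flow of a hyperbolic surface. Basins are inherited too, because every nearby orbit converges to a single orbit on the copy of $M$. These properties hold on open sets of landscapes, which include landscapes with finitely many traits (Corollary 2).

**Pairs as Links Between Specialists.** Place the players in evenly spaced groups, each a single player or a co-located pair, with a pair at each end. Such profiles are among the equilibria of the classical uniform market [2]. At narrow reach, each group owns the cell of traits nearest to it, and the two kinds of group behave differently.

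The members of a pair compete over their whole cell, so they move quickly to its center of mass. A single player faces competition only at its two cell boundaries. It moves slowly, at half the difference between the resource densities there.

Now alternate singles and pairs, and let $z_k$ be the displacement of the $k$th single. In a nearly flat landscape each interior pair sits midway between its neighbors. The right boundary of single $k$ is then displaced by $(3z_k+z_{k+1})/4$. The landscape can be shaped independently near each boundary, so Lemma 6 gives the limiting system

$$
\dot z_k=g_k^+(3z_k+z_{k+1})+g_k^-(3z_k+z_{k-1}),\qquad 1\le k\le S, \tag{2}
$$

with $z_0=z_{S+1}=0$ and arbitrary smooth functions $g_k^\pm$ of one variable.

Theorem 7 shows that these chains carry every flow. The state on $M$ is encoded in the time derivatives of one scalar signal. One part of the chain integrates this signal repeatedly. The other part holds filtered copies of it, and small nonlinearities applied to those copies add up to the required feedback.

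**A Lorenz Attractor with Nine Players.** The general construction uses many players, but chaos does not require them. With group sizes $(2,1,2,1,1,2)$, the three singles can follow the Lorenz equations to any accuracy (Theorem 3). Near the five cell boundaries, the perturbation $g$ is given by explicit polynomials of degree at most three.

**Generic Landscapes at Fixed Reach.** Fix $\sigma$, and call a landscape on $\mathbb R$ *universal* if it carries every flow, to every accuracy, for infinitely many $N$. Universal landscapes are Baire-generic among densities with a finite exponential moment (Theorem 4). In particular, they are dense among those whose standard deviation is less than $\sigma$. For these landscapes the symmetric equilibrium is locally stable for every $N$ [7]. Its stability therefore places no restriction on which other attractors are present.

## 3 Discussion

The clusters and cycles of [7] do not exhaust the long-run behavior of the influencer's game. Identical players, a log-concave kernel, a single trait and nearly uniform demand, taken together, exclude no structurally stable flow. A general convergence theorem must use some further restriction on the landscape, the number of players, the reach or the initial state.

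The results also mark a limit of the decomposition into local games. Groups separated by a wide region without resource do behave as separate games, as the proof of Theorem 4 shows. Distance alone is not enough. In Theorem 1 the groups are arbitrarily many reaches apart and have at most two members. They remain coupled through the resource at their boundaries, and this coupling produces all of the complexity.

Several limitations should be kept in mind. A flow that is not structurally stable is only approximated. The attractors have open basins, but we do not claim that these basins are large, and we give no numerical bound on $\sigma$. Genericity in Theorem 4 is topological, and its proof places the attractors in the tails of the landscape. We do not know whether fewer than nine players can be chaotic, or whether chaos occurs in the bimodal landscapes of [7].

## 4 Methods

A matrix or polynomial is *Hurwitz* if all its eigenvalues or roots have negative real part. Functions converge *smoothly* if they converge locally uniformly with all derivatives.

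**Attracting manifolds.** Let $\Sigma$ be a closed submanifold invariant under a flow $\varphi_t$. We call it *$k$-attracting* if there are constants $C$, $\mu_0\ge0$ and $\mu_1>k\mu_0$ such that

$$
\|D\varphi_t|_{T\Sigma}\|\le Ce^{\mu_0|t|}\quad(t\in\mathbb R),\qquad
\|D\varphi_t|_{\nu\Sigma}\|\le Ce^{-\mu_1t}\quad(t\ge0).
$$

Here $\nu\Sigma$ is the normal bundle, regarded as a quotient bundle.

Let $r\ge1$ and $\varepsilon>0$. A vector field $v$ *carries $X$ to accuracy $(r,\varepsilon)$* if there are a $C^{r+1}$ embedding $\iota$ of $M$, with invariant and $(r+1)$-attracting image, and a constant $c>0$ such that

$$
\|c\,\iota^*v-X\|_{C^r}<\varepsilon .
$$

This property is unaffected by changes of coordinates and by constant positive changes of time. We omit the accuracy when it is fixed.

**Results used from the literature.** We use three published theorems.

1. *Persistence* [16, 17]. A $k$-attracting manifold persists under $C^k$-small perturbations of the vector field near it. The new manifold is $C^k$-close and is $k$-attracting with nearly the same rates. Every orbit starting near such a manifold converges exponentially to a single orbit in it.
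2. *Derivative embedding* [18, Theorem 3]. For a generic pair consisting of a vector field $Y$ and a function $h$ on $M$, the map $(h,Yh,\dots,Y^{2\dim M}h)$ is an embedding.
3. *The Lorenz attractor* [19]. The Lorenz equations with parameters $(10,28,8/3)$ have a strange attractor that persists under small perturbations of the vector field. This computer-assisted theorem is used only in Theorem 3.

**Borrowed techniques.** Lemma 5 is a form of Fenichel's slow–fast reduction [20]. Feedback through a weighted Gramian comes from control theory [21]. The representation of differential polynomials by symmetric polynomials is that of Gelfand and Dikii [22]. The rescaling that extracts Lorenz dynamics from a triple zero eigenvalue follows [23]. The passage from density to generic universality is modeled on Bonatti and Díaz [24].

## Appendix A: Formal Theorem Statements

Throughout, $X$ is a smooth vector field on a closed manifold $M$, and $(r,\varepsilon)$ is an arbitrary accuracy. All proofs are in the Supplementary Information below.

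**Theorem 1 (Universality in Nearly Flat Landscapes).** There is $N_0$ such that, for every $N\ge N_0$, there is a smooth function $g$ on $[0,1]$ with the following property. For every sufficiently small $\delta>0$ there is $\sigma_\delta>0$ such that the $N$-player dynamics (1), with $B=1+\delta g$ on $[0,1]$, carries $X$ whenever $0<\sigma<\sigma_\delta$.

**Corollary 2 (Robustness).** For each $N\ge N_0$, the pairs $(B,\sigma)$ for which (1) carries $X$ form a nonempty open set, where $B$ ranges over probability measures on $[0,1]$ with the weak topology. If $X$ is structurally stable and $\varepsilon$ is small enough, the flow on the attracting manifold is orbit equivalent to that of $X$.

**Theorem 3 (Nine-Player Chaos).** There is a smooth function $g$ on $[0,1]$ such that, for every sufficiently small $\delta>0$ and then every sufficiently small $\sigma>0$, the nine-player dynamics with $B=1+\delta g$ has a Lorenz attractor whose basin contains an open subset of $[0,1]^9$.

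**Theorem 4 (Generic Universality).** Fix $\sigma>0$. Let $\mathcal L$ be the complete metric space of probability densities on $\mathbb R$ with finite norm $\int e^{|b|}|B(b)|\,db$. There is a dense $G_\delta$ subset of $\mathcal L$ whose members have the following property: for every $M$, $X$ and $(r,\varepsilon)$, the dynamics (1) carries $X$ for infinitely many $N$.

**Lemma 5 (Slow–Fast Reduction).** Let $Z\subset\mathbb R^m$ be an open ball and let $\omega_*:Z\to\mathbb R^{m'}$ be smooth. Near its graph, consider smooth systems

$$
\dot z=\eta A_\eta(z,\omega),\qquad \dot\omega=H_\eta(z,\omega),
$$

where $A_\eta\to A$ and $H_\eta\to H$ smoothly as $\eta\downarrow0$. Suppose that on the graph $H=0$ and $D_\omega H$ is Hurwitz.

For every closed ball $Z'\subset Z$, every $k$ and all small $\eta$, the system is tangent to a $C^k$ graph over $Z'$ that converges to the graph of $\omega_*$. Its normal contraction rate is bounded away from zero. The vector field on it, divided by $\eta$, converges in $C^k$ to the reduced field $A(z,\omega_*(z))$. If the reduced field carries $X$, then so does the system for all small $\eta$.

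For the next statement, an *arrangement* is a sequence of $K$ groups of sizes one or two, beginning and ending with a pair. Group $\alpha$ has position $\xi_\alpha$ near $\bar\xi_\alpha=(2\alpha-1)/(2K)$. Define the boundaries and gaps by

$$
m_\alpha=\tfrac12(\xi_\alpha+\xi_{\alpha+1}),\qquad \ell_\alpha=\xi_{\alpha+1}-\xi_\alpha\qquad(1\le\alpha<K),
$$

together with $m_0=0$, $m_K=1$, $\ell_0=2\xi_1$ and $\ell_K=2(1-\xi_K)$. Let $z$ list the displacements $\xi_\alpha-\bar\xi_\alpha$ of the singles. Write $m_\alpha(z)$ for the boundaries when every pair has equal gaps on its two sides. These are affine functions of $z$.

**Lemma 6 (Narrow-Reach Limit).** For every arrangement there is a closed ball $Z'$ about $0$, on which $|m_\alpha(z)-\alpha/K|<1/(10K)$, with the following property. For every smooth $g_0$ on $[0,1]$ there is a smooth $g$ such that, given $k$ and $\varepsilon'>0$, if $\delta$ is small enough and then $\sigma$ is small enough, the dynamics (1) with $B=1+\delta g$ is tangent to a $C^k$ graph over $Z'$. The normal contraction rate of this graph in $\mathbb R^N$ is at least $c_\delta\sigma^{-2}$, with $c_\delta>0$. The vector field on it, multiplied by $2/\delta$, is $\varepsilon'$-close in $C^k$ to

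$$
\dot z_\alpha=g_0(m_\alpha(z))-g_0(m_{\alpha-1}(z))\qquad(\alpha\text{ a single}). \tag{3}
$$

**Theorem 7 (Universality of Chains).** For every sufficiently large $S$ there are polynomials $g_k^\pm$ such that the chain (2) carries $X$.

## Supplementary Information

### S1 Proof of Lemma 5

Replacing $\omega$ by $\omega-\omega_*(z)$ adds a term $O(\eta)$ to its equation, so we may assume $\omega_*=0$. Regard $Z$ as a subset of a torus $\mathbb T^m$. Choose a smooth map $\mathbb T^m\to Z$ that is the identity near $Z'$, and substitute it for $z$ in the right-hand sides.

At $\eta=0$, the torus $\{\omega=0\}$ consists of rest points and is $k$-attracting for every $k$. By persistence, for small $\eta$ there is an invariant graph $\omega=\psi_\eta(z)$, with $\psi_\eta\to0$ in $C^k$ and normal contraction rate bounded below. Over $Z'$ the field on it is $\eta A_\eta(z,\psi_\eta(z))$. This proves the first assertions.

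Suppose the reduced field carries $X$. Take $k\ge r+2$ and choose $Z'$ to contain the carrying manifold in its interior. By persistence again, the field on the graph carries $X$. All growth and contraction rates within the graph are $O(\eta)$, whereas its normal contraction rate is bounded below. The carrying manifold is therefore $(r+1)$-attracting in the whole space. ∎

### S2 Proof of Lemma 6

The subspace on which the members of each pair coincide is invariant. We first work in it, in the region $|\xi_\alpha-\bar\xi_\alpha|<1/(10K)$, with $B$ sm and fixed.

**Boundary layers.** Let $\Pi_\alpha(b)$ be the total share of group $\alpha$. On $[\bar\xi_\alpha,\bar\xi_{\alpha+1}]$, every group other than $\alpha$ and $\alpha+1$ has share $O(e^{-c/\sigma^2})$, with all derivatives. Up to errors of this size,

$$
\Pi_\alpha=1-\Pi_{\alpha+1}=\frac1{1+\kappa e^t},\qquad t=\frac{\ell_\alpha(b-m_\alpha)}{\sigma^2},
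$$

where $\kappa$ is the ratio of the two group sizes. On the two outer intervals, the end group has share $1$ up to the same error.

Change variables to $t$, and use $\int\kappa e^t(1+\kappa e^t)^{-2}dt=1$. For every smooth $\phi(b,\xi)$, as $\sigma\to0$ we obtain

$$
\int\Pi_\alpha\phi\,db\to\int_{m_{\alpha-1}}^{m_\alpha}\phi\,db,\qquad
\frac1{\sigma^2}\int\Pi_\alpha(1-\Pi_\alpha)\phi\,db\to\frac{\phi(m_\alpha,\xi)}{\ell_\alpha}+\frac{\phi(m_{\alpha-1},\xi)}{\ell_{\alpha-1}}. \tag{4}
$$

Boundary terms at $m_0$ and $m_K$ are omitted here and in (7). The convergence is smooth in $\xi$. Indeed, after subtracting the limiting step function in the first integral, both profiles in $t$ decay exponentially and do not depend on $\xi$, so we may differentiate under the integral.

For a single, $G=\Pi_\alpha$, and (4) gives

$$
\dot\xi_\alpha\to\tfrac12\bigl(B(m_\alpha)-B(m_{\alpha-1})\bigr). \tag{5}
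$$

For a pair, $G=\Pi_\alpha/2$, so $G(1-G)=\frac14\Pi_\alpha+\frac14\Pi_\alpha(1-\Pi_\alpha)$ and

$$
\sigma^2\dot\xi_\alpha\to H_\alpha:=\frac14\int_{m_{\alpha-1}}^{m_\alpha}(b-\xi_\alpha)B(b)\,db. \tag{6}
$$

**Pairs do not split.** By symmetry, the linearization of (1) preserves the direction that separates the members $i,j$ of a pair. It acts on this direction by the scalar

$$
\Lambda_\alpha=\partial_{x_i}v_i-\partial_{x_j}v_i
=\frac1{\sigma^2}\int\left[\frac{G(1-2G)(b-\xi_\alpha)^2}{\sigma^2}-G(1-G)\right]B\,db .
$$

Since $G(1-2G)=\frac12\Pi_\alpha(1-\Pi_\alpha)$, equation (4) gives

$$
4\sigma^2\Lambda_\alpha\to(m_\alpha-\xi_\alpha)B(m_\alpha)+(\xi_\alpha-m_{\alpha-1})B(m_{\alpha-1})-\int_{m_{\alpha-1}}^{m_\alpha}B\,db. \tag{7}
$$

The right side is linear in $B$, and it is nonpositive for $B=1$.

For each pair, choose a smooth bump $\chi_\alpha\ge0$ of integral one, supported within $1/(10K)$ of $\bar\xi_\alpha$. Set

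$$
g=g_0+(2\|g_0\|_\infty+1)\sum_{\text{pairs }\alpha}\chi_\alpha .
$$

Then $g=g_0$ at all boundaries. For $B=1+\delta g$, the right side of (7) is at most $-\delta$. Hence $\Lambda_\alpha\le-\delta/(8\sigma^2)$ for small $\sigma$.

**Elimination of the pairs.** For $B=1$,

$$
H_\alpha=\frac{\ell_\alpha^2-\ell_{\alpha-1}^2}{32}
=-\frac1{96}\,\partial_{\xi_\alpha}\Bigl(\tfrac12\ell_0^3+\sum_{\beta=1}^{K-1}\ell_\beta^3+\tfrac12\ell_K^3\Bigr).
$$

The expression in parentheses has positive definite Hessian. Thus the pairs rest when each has equal gaps on its two sides, and the Jacobian of $H$ in the pair positions is negative definite.

Choose a small ball $Z$ about $0$, and a closed ball $Z'\subset Z$ about $0$. By the implicit function theorem, for small $\delta$ the pairs have rest positions $\omega_*^\delta(z)$ over $Z$ with Hurwitz Jacobian. These converge smoothly to the equal-gap positions as $\delta\to0$.

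Fix such a $\delta$. In the time variable $t/\sigma^2$, equations (5) and (6) put the system in the form of Lemma 5 with $\eta=\sigma^2$. The reduced field is $\frac\delta2(g_0(m_\alpha)-g_0(m_{\alpha-1}))$, evaluated with the pairs at $\omega_*^\delta(z)$. After multiplication by $2/\delta$, it converges smoothly to (3) as $\delta\to0$. Lemma 5 and the bound on $\Lambda_\alpha$ together give the stated contraction in all normal directions. ∎

### S3 Proof of Theorem 7

#### S3.1 Reduction to one scalar equation

We first show that some equation

$$
y^{(d)}=F(y,y',\dots,y^{(d-1)}), \tag{8}
$$

with $F$ a polynomial and $d=2\dim M+1$, carries $X$.

By the derivative embedding theorem, there are a smooth field $Y$, arbitrarily $C^r$-close to $X$, and a smooth function $h$ such that $\iota=(h,Yh,\dots,Y^{d-1}h)$ is an embedding. Choose a smooth $F_0$ on $\mathbb R^d$ with $F_0\circ\iota=Y^dh$. Then $\Sigma=\iota(M)$ is invariant for (8) with $F=F_0$, and the field on it is $Y$.

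To make $\Sigma$ attracting, we add to $F_0$ a function that vanishes on $\Sigma$. Its differential along $\Sigma$ can be any smooth linear functional on the normal bundle. It enters the last variational equation as a scalar feedback $w$.

A scalar linear equation of order $d$ with an arbitrary forcing term is controllable on every time interval, because any initial and final $(d-1)$-jets can be joined by a smooth function. Its quotient on the normal bundle is therefore controllable too.

Along an orbit, trivialize the normal bundle by the unforced linearized flow. The normal equation becomes $\dot\nu=e(t)w$. By controllability, for every $\mu>0$ the Gramian

$$
\Gamma(t)=\int_t^{t+1}e^{-2\mu(s-t)}\,e(s)e(s)^{\top}ds
$$

is positive definite. It defines a tensor that depends only on the current point of $\Sigma$, and does so smoothly. Differentiating gives $\dot\Gamma\succeq2\mu\Gamma-ee^\top$.

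Choose $w=-e^\top\Gamma^{-1}\nu$ and put $V=\nu^\top\Gamma^{-1}\nu$. Then

$$
\dot V=-2w^2-\nu^\top\Gamma^{-1}\dot\Gamma\,\Gamma^{-1}\nu\le-2\mu V .
$$

Since $\Sigma$ is compact, its normal bundle is contracted at rate $\mu$. The tangential flow is unchanged, so $\Sigma$ is $(r+1)$-attracting for large $\mu$. Polynomial approximation in $C^{r+1}$ and persistence now give (8).

Write $y_j$ for $y^{(j)}$. The monomial $y_{j_1}\cdots y_{j_q}$ has *degree* $q$ and *weight* $j_1+\dots+j_q$. Let $Q$ bound the degrees in $F$, let $W\ge d$ bound its weights, and put

$$
n=2W+1 .
$$

We raise the order of (8) to $n$ without raising the weights. Writing $\partial$ for the time derivative, consider

$$
(1+\tau\partial)^{n-d}y^{(d)}=F .
$$

Take $z=(y_0,\dots,y_{d-1})$ and $\omega_j=(1+\tau\partial)^jy^{(d)}$ for $0\le j<n-d$. Then $\tau\dot\omega_j=\omega_{j+1}-\omega_j$, where $\omega_{n-d}$ stands for $F(z)$. Lemma 5 applies with $\eta=\tau$, and its reduced equation is (8). Fixing a small $\tau$, we obtain an equation

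$$
P_*(\partial)y=F_*(y_0,\dots,y_{d-1}) \tag{9}
$$

that carries $X$. Here $P_*$ is monic of degree $n$, and $F_*$ is a constant multiple of $F$.

#### S3.2 The linear part of the chain

With $g_k^+(s)=a_ks$ and $g_k^-(s)=c_ks$, equation (2) is $\dot z=Jz$, where

$$
J_{k,k+1}=a_k,\qquad J_{k,k-1}=c_k,\qquad J_{kk}=d_k:=3(a_k+c_k).
$$

Call such a $J$ a *chain matrix*. Put $\pi_k=a_kc_{k+1}$. The leading principal minors $R_k(\lambda)$ of $\lambda-J$ satisfy

$$
R_k=(\lambda-d_k)R_{k-1}-\pi_{k-1}R_{k-2},\qquad R_0=1,\quad R_{-1}=0. \tag{10}
$$

For $k\ge2$, define $\widetilde R_k=3R_{k-1}+a_{k-1}R_{k-2}$.

Let $\mathcal S_q$ be the space of homogeneous polynomials of degree $q$ in $y_0,y_1,\dots$, modulo monomials of weight greater than $W$. The derivation $\partial y_j=y_{j+1}$ acts nilpotently on this finite-dimensional space.

**Lemma 8.** For every sufficiently large $S$ there is a continuous family of $S\times S$ chain matrices $J(P)$, indexed by monic polynomials $P$ of degree $n$ near $\lambda^n$, such that:

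1. every $\pi_k$ is nonzero;
2. the characteristic polynomial of $J(P)$ is $P$ times a Hurwitz polynomial;
3. for $P=\lambda^n$ and each $0\le q\le Q$, the space $\mathcal S_q$ is spanned by
$$
R_{k-1}(\partial)\Bigl[\bigl(\widetilde R_k(\partial)y_0\bigr)^q\Bigr],\qquad 2\le k\le S. \tag{11}
$$

*Proof.* We construct the first $S-n$ sites to obtain the spanning property, and the last $n$ to obtain the spectrum.

*Spanning.* Start with $c_k=0$ and $a_k=-1/(3\tau_k)$, where $\tau_k>0$. The matrix is triangular and Hurwitz. Up to nonzero constant factors,

$$
R_k=\prod_{j\le k}(1+\tau_j\lambda),\qquad
\widetilde R_k=\bigl(1+\tfrac98\tau_{k-1}\lambda\bigr)\prod_{j\le k-2}(1+\tau_j\lambda).
$$

The case $q=0$ is immediate. For $q\ge1$, identify $y_{j_1}\cdots y_{j_q}$ with the symmetrization of $s_1^{j_1}\cdots s_q^{j_q}$. This identifies $\mathcal S_q$ with the algebra of symmetric polynomials in $s_1,\dots,s_q$, modulo terms of degree greater than $W$. Let $e_j$ be the elementary symmetric polynomials, with $e_0=1$. Then $\partial$ becomes multiplication by $e_1$, and (11) becomes a nonzero multiple of

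$$
U(\tau_1)\cdots U(\tau_{k-2})\,\widetilde U(\tau_{k-1}),
$$

where

$$
U(\tau)=(1+\tau e_1)\prod_i(1+\tau s_i),\qquad
\widetilde U(\tau)=(1+\tau e_1)\prod_i\bigl(1+\tfrac98\tau s_i\bigr).
$$

Both factors are invertible in the algebra. The span of $\{U(\tau):\tau>0\}$ contains the coefficients of the powers of $\tau$. These include $1$ and $e_j+e_1e_{j-1}$ for $1\le j\le q$, which generate the algebra. Hence finite products of the $U(\tau)$ span $\mathcal S_q$. They still span it after multiplication by any invertible element.

Suppose that the sites chosen so far span a proper subspace, and let $U_0$ be the product of their factors $U(\tau_j)$. Some finite product $U_1$ of further factors puts $U_0U_1\widetilde U(1)$ outside this subspace. Append the corresponding sites, followed by two sites with $\tau=1$. This enlarges the span.

After finitely many such steps for each $q$, property 3 holds. Appending more sites preserves it. Now perturb $c_2,\dots,c_{S-n}$ to small nonzero values. The spanning property and the Hurwitz property both persist.

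*Spectrum.* For the moment, treat the numbers $(d_k,\pi_k)$ as free data in (10). The operator $(s+t)(\partial_s-\partial_t)$ on binary forms of degree $n-1$ is nilpotent. In the monomial basis it is tridiagonal, with nonzero entries on both adjacent diagonals. It therefore supplies data for a block of $n$ sites with characteristic polynomial $\lambda^n$.

Read backwards, (10) is the Euclidean algorithm. Keep the next-to-last minor of this block fixed, and replace the last minor $\lambda^n$ by a nearby monic polynomial $\widehat P$. The algorithm produces block data that depend smoothly on $\widehat P$ and have characteristic polynomial $\widehat P$.

Attach this block to the first $S-n$ sites with $\pi_{S-n}=\pi$. For small $\pi$, the full characteristic polynomial factors smoothly into a Hurwitz polynomial and a monic polynomial $P$ near $\lambda^n$. At $\pi=0$ we have $P=\widehat P$. By the implicit function theorem, for a fixed small $\pi\ne0$ every $P$ near $\lambda^n$ is attained, with data depending smoothly on $P$.

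*Realization as a chain matrix.* Given the data and a value of $a_1$, set

$$
c_1=d_1/3-a_1,\qquad c_{k+1}=\pi_k/a_k,\qquad a_{k+1}=d_{k+1}/3-c_{k+1}.
$$

The original value of $a_1$ reproduces the first $S-n$ sites. Since all $\pi_k\ne0$, each $a_k$ is a nonconstant Möbius function of $a_1$. For $P=\lambda^n$, an arbitrarily small change in $a_1$ therefore makes every $a_k$ finite and nonzero. This leaves the $R_k$ unchanged and changes $\widetilde R_k$ only slightly for $k\le S-n$, so property 3 persists. The same $a_1$ works for all nearby $P$. ∎

#### S3.3 The nonlinear feedback

Put

$$
P_\eta(\lambda)=\eta^nP_*(\lambda/\eta)=\sum_{j=0}^np_j\lambda^j,\qquad J=J(P_\eta).
$$

Thus $P_\eta\to\lambda^n$ as $\eta\to0$. Split $\mathbb R^S=E\oplus E^s$ into the invariant subspaces belonging to $P_\eta$ and to the Hurwitz factor. Let $\omega$ be linear coordinates for the component in $E^s$. These objects depend continuously on $\eta$, including at $\eta=0$.

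Let $y_0$ be the linear functional that equals $z_1$ on $E$ and vanishes on $E^s$, and let $y_j=y_0J^j$. Then $\sum_{j\le n}p_jy_j=0$. In this subsection, $\partial$ denotes differentiation along the linear flow, so $\partial y_j=y_{j+1}$. Solving the rows of $\partial z=Jz$ in order gives, on $E$,

$$
z_k=\frac{R_{k-1}(\partial)y_0}{a_1\cdots a_{k-1}},\qquad
3z_k+z_{k-1}=\frac{\widetilde R_k(\partial)y_0}{a_1\cdots a_{k-1}}. \tag{12}
$$

In particular, $y=(y_0,\dots,y_{n-1})$ is a coordinate system on $E$.

For $k\ge2$, add the polynomial $\phi_k(s)=\sum_{q=0}^Q\theta_{kq}s^q$ to $g_k^-$. On bounded sets, the chain takes the form

$$
\dot y_j=y_{j+1}+V_j(y)+\mathcal E,\qquad \dot\omega=J^s\omega+O(|\theta|).
$$

Here $J^s$ is Hurwitz, and each $V_j$ is a polynomial of degree at most $Q$ that is linear in $\theta$. The symbol $\mathcal E$ denotes a sum of terms, each consisting of two components of $\theta$, or one component of $\theta$ and one of $\omega$, multiplied by a function with uniformly bounded derivatives of each order.

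Define

$$
w_j=y_j+\sum_{i<j}\partial^{\,j-1-i}V_i\qquad(0\le j\le n).
$$

Direct differentiation gives

$$
\dot w_j=w_{j+1}+\mathcal E\quad(j<n),\qquad
\sum_{j=0}^np_jw_j=(\mathcal D_\eta\theta)(y), \tag{13}
$$

where

$$
\mathcal D_\eta\theta=\sum_{j=0}^np_j\sum_{i<j}\partial^{\,j-1-i}V_i .
$$

The linear map $\mathcal D_\eta$ takes values in polynomials of degree at most $Q$ in $y$, and it is continuous in $\eta$.

**Claim.** After monomials of weight greater than $W$ are discarded, $\mathcal D_0$ maps onto $\bigoplus_{q\le Q}\mathcal S_q$.

To prove this, set $\eta=0$ and consider the row vector

$$
L(\lambda)=\sum_{i<n}\lambda^{n-1-i}y_i=(L_1,\dots,L_S).
$$

By the definition of the $V_i$,

$$
\mathcal D_0\theta=\sum_kL_k(\partial)\,\phi_k(3z_k+z_{k-1})\big|_E .
$$

Since $y_n=0$, we have $L(\lambda)(\lambda-J)=\lambda^ny_0$. Solving the columns of this identity in order gives

$$
L_k\equiv\frac{R_{k-1}L_1}{c_2\cdots c_k}\pmod{\lambda^n}.
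$$

Moreover $L(0)=y_{n-1}\ne0$, which forces $L_1(0)\ne0$. Thus $L_1(\partial)$ is invertible on each $\mathcal S_q$. Because $n>W$, neither the relation $y_n=0$ nor a multiple of $\partial^n$ affects terms of weight at most $W$. By (12), the coefficient of $\theta_{kq}$ in $\mathcal D_0\theta$ is a nonzero multiple of $L_1(\partial)$ applied to (11). The claim follows from Lemma 8.

For small $\eta$, the truncated map $\mathcal D_\eta$ therefore has a uniformly bounded right inverse. Choose $\theta$ so that, up to monomials of weight greater than $W$,

$$
\mathcal D_\eta\theta=\eta^nF_*(y_0,y_1/\eta,\dots,y_{d-1}/\eta^{d-1}).
$$

The coefficients on the right are $O(\eta^{n-W})$. Since $n=2W+1$, we may take

$$
|\theta|=O(\eta^{W+1}),\qquad |\theta|^2=O(\eta^{n+1}).
$$

On any fixed ball, $w=(w_0,\dots,w_{n-1})=y+O(|\theta|)$ is a change of coordinates for small $\eta$. Rescale by

$$
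w_j=\eta^j\zeta_j\quad(j<n),\qquad \omega=\eta^{W+1/2}\widetilde\omega .
$$

The following estimates hold on bounded sets of $(\zeta,\widetilde\omega)$, with all derivatives.

- Every term $\mathcal E$ is $O(\eta^{n+1/2})$.
- Replacing $y$ by $w$ in $\mathcal D_\eta\theta$ changes it by $O(|\theta|^2)=O(\eta^{n+1})$.
- The monomials in $w$ of weight greater than $W$ contribute $O(|\theta|\eta^{W+1})=O(\eta^{n+1})$.

Write $p_j=\eta^{n-j}p_j^*$, where the $p_j^*$ are the coefficients of $P_*$. Equation (13) and the equation for $\omega$ become

$$
\begin{aligned}
\dot\zeta_j&=\eta\bigl[\zeta_{j+1}+O(\eta^{1/2})\bigr]\qquad(j<n-1),\\
\dot\zeta_{n-1}&=\eta\Bigl[F_*(\zeta_0,\dots,\zeta_{d-1})-\sum_{j<n}p_j^*\zeta_j+O(\eta^{1/2})\Bigr],\\
\dot{\widetilde\omega}&=J^s\widetilde\omega+O(\eta^{1/2}).
\end{aligned}
$$

Lemma 5 applies, and its reduced equation is (9). Hence the chain carries $X$ for small $\eta$. ∎

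### S4 Proofs of Theorem 1 and Corollary 2

Take the arrangement $(2,1,2,\dots,1,2)$ with $S$ singles, and append $j\ge0$ further pairs on the right. It has $N=3S+2+2j$ players. Every sufficiently large $N$ has this form with $S$ large enough for Theorem 7.

Take a chain that carries $X$. Replacing each $g_k^\pm(s)$ by $\rho g_k^\pm(s/\rho)$ shrinks its phase portrait by the factor $\rho$. We may therefore assume that the carrying manifold lies in the interior of the ball $Z'$ of Lemma 6.

Under the equal-gap condition, the right boundary of single $k<S$ is displaced by $(3z_k+z_{k+1})/4$. The left boundary of single $k>1$ is displaced by $(3z_k+z_{k-1})/4$. The two remaining boundaries of singles are displaced by positive multiples of $z_1$ and $z_S$.

These $2S$ boundaries lie in disjoint intervals. Define $g_0$ to be the corresponding affine reparametrization of $g_k^+$ near each right boundary, and of $-g_k^-$ near each left boundary, and extend it smoothly. Then (3) is exactly (2).

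By Lemma 6 and persistence, the field on the invariant graph carries $X$ for small $\delta$ and then small $\sigma$. The rates within the graph stay bounded as $\sigma\to0$, while its normal contraction rate tends to infinity. The full dynamics therefore carries $X$. This proves Theorem 1.

For the corollary, the integrand in (1) is smooth in $(\mathbf x,b,\sigma)$. Weak convergence of measures on $[0,1]$, together with convergence of $\sigma$ to a positive limit, thus implies smooth convergence of $v$. Openness follows from persistence. Nonemptiness follows from Theorem 1 after normalizing $B$. The last assertion is the definition of structural stability. ∎

### S5 Proof of Theorem 3

For the arrangement $(2,1,2,1,1,2)$, equation (3) has the form

$$
\begin{aligned}
\dot z_1&=g_2(3z_1+z_2)-g_1(z_1),\\
\dot z_2&=g_4(z_2+z_3)-g_3(z_1+3z_2),\\
\dot z_3&=g_5(z_3)-g_4(z_2+z_3).
\end{aligned}
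$$

There is one arbitrary function for each boundary. As in S4, rescaling lets us use any bounded region of the variables $z$.

For small $\eta>0$, put $a=-3-11\eta$ and $\kappa=3a+270\eta^2$. Choose

$$
g_1(s)=(3\kappa-a)s-\frac{s^2}3-\frac{s^3}{78\eta},\quad g_2(s)=\kappa s,\quad g_3(s)=-s,\quad g_4(s)=-s^2,\quad g_5(s)=-\frac83\eta s .
$$

With $y=z_1+3z_2$, the system is

$$
\begin{aligned}
\dot z_2&=y-(z_2+z_3)^2,\\
\dot y&=270\eta^2z_2-11\eta y+\frac{(y-3z_2)^2}3-3(z_2+z_3)^2+\frac{(y-3z_2)^3}{78\eta},\\
\dot z_3&=-\frac83\eta z_3+(z_2+z_3)^2 .
\end{aligned}
$$

The terms in $z_2^2$ cancel in the second equation. Substitute $z_2=\eta^{3/2}p$, $y=\eta^{5/2}q$ and $z_3=\eta^2w$, and use the time variable $\eta t$. Up to errors $O(\eta^{1/2})$, with all derivatives on bounded sets,

$$
p'=q,\qquad q'=270p-11q-6pw-\tfrac9{26}p^3,\qquad w'=-\tfrac83w+p^2 .
$$

The global change of coordinates

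$$
\mathsf x=\frac{3p}{\sqrt{13}},\qquad \mathsf y=\frac3{\sqrt{13}}\Bigl(p+\frac q{10}\Bigr),\qquad \mathsf z=\frac35w+\frac9{260}p^2
$$

transforms these equations into

$$
\mathsf x'=10(\mathsf y-\mathsf x),\qquad \mathsf y'=28\mathsf x-\mathsf y-\mathsf x\mathsf z,\qquad \mathsf z'=\mathsf x\mathsf y-\tfrac83\mathsf z .
$$

This is the classical Lorenz system. By [19], the three-variable system has a robust Lorenz attractor, inside a compact trapping region, for a fixed small $\eta$.

By Lemma 6, for small $\delta$ and then small $\sigma$, the attractor and its trapping region persist on a three-dimensional graph tangent to the nine-player dynamics. This graph is normally contracted. A thin neighborhood of the trapping region in $\mathbb R^9$ is therefore attracted to it, and the Lorenz attractor is an attractor of the full system. ∎

### S6 Proof of Theorem 4

Fix $M$, $X$, $(r,\varepsilon)$ and an integer $N_1$. Let $\mathcal U$ be the set of $B\in\mathcal L$ for which (1) carries $X$ for some $N\ge N_1$.

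**Openness.** On compact sets of positions, every derivative of the integrand in (1) is bounded by a polynomial in $|b|$. Convergence in $\mathcal L$ thus implies smooth convergence of $v$. By persistence, $\mathcal U$ is open.

**Density.** It suffices to approximate a compactly supported $B_0\in\mathcal L$. Dilating the trait axis in Theorem 1 gives a compactly supported probability density $B_1$ that carries $X$ at the given reach $\sigma$, with some number $N'\ge N_1$ of players. For large $T$, put

$$
\eta=e^{-2T},\qquad B=B_0+\eta B_1(\,\cdot-T).
$$

Then $B/(1+\eta)\to B_0$ in $\mathcal L$.

Use $N'+2$ players. Place two of them, with positions $\omega$, near the mean of $B_0$. Write the other positions as $T+z_i$. For bounded $(z,\omega)$, each group's share of the other group's resource is $O(e^{-cT^2})$, with all derivatives. Hence

$$
\dot z=\eta\bigl[v^{B_1}(z)+o(1)\bigr],\qquad \dot\omega=v^{B_0}(\omega)+o(1)
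$$

smoothly, where $v^{B_1}$ and $v^{B_0}$ are the fields (1) for $N'$ players and two players, respectively.

The two-player field vanishes when both players are at the mean of $B_0$. Differentiating (1) there, where $G_1=G_2=\frac12$, gives the Jacobian $-I/(4\sigma^2)$. Lemma 5 shows that $B/(1+\eta)\in\mathcal U$ for large $T$.

**Conclusion.** There are countably many closed manifolds up to diffeomorphism. On each, the smooth vector fields have a countable $C^r$-dense subset. Intersect the sets $\mathcal U$ over these manifolds and fields, all $r$, all rational $\varepsilon>0$ and all $N_1$. By Baire's theorem, the intersection is a dense $G_\delta$. Any $X$ lies within $\varepsilon/2$ of a field in the countable family, so every member of the intersection has the stated property. ∎
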